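# A Short Proof of the Welfare Bounds for Maximum Punishment Social Norms

Claude

*Autonomous unpublished manuscript*

*Abstract*—*Reputations can induce anonymous, self-interested agents to serve one another, but impatience, turnover, and report errors limit what they achieve. Zhang, Park, and van der Schaar described these limits in a six-part proposition on optimal social welfare. Their setting is a random matching gift-giving game under maximum punishment reputation schemes, evaluated at the stationary distribution of reputations. In this paper, we give a short proof of that proposition. Its three impossibility statements all follow from one inequality, which we obtain by reading the payoff recursion at the worst reputation, at reputation zero, and at the best reputation. We do not solve the recursion, and we do not assume that an optimal social norm exists. We make explicit a sign condition without which one of the six parts is false. In the same setting, the argument also gives a stronger necessary condition for cooperation, a welfare loss from report errors that is uniform in the number of reputations, and the exact threshold for cooperation when reports are error-free.*

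## I. Introduction

Members of an online community often depend on favors from strangers whom they will not meet again. A favor costs its provider something and cannot be repaid directly, so the community needs some other way to reward it. A social norm does this by recording a reputation for each member and prescribing who should be served by whom. The operator of the community would like to know how much welfare the best such norm can deliver.

The literature has approached this question in several ways. Kandori [3] and Okuno-Fujiwara and Postlewaite [4] showed that labels can sustain cooperation among patient, randomly matched players. For binary reputations, the stability of a norm under noise can be characterized through the long-term advantage of the good label [5]. Noise also causes a loss of efficiency. Dellarocas [6] found such a loss for a long-lived seller, independent of the length of the displayed history, and Xiao and van der Schaar [7] studied it for stationary mechanisms with binary ratings. Zhang, Park, and van der Schaar [1] allowed any finite number of reputations, together with report errors and turnover. Their main result on the optimal value, Proposition 1 of [1], states when cooperation is impossible, when it is possible, and when it can be complete.¹

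The work in that proposition lies in its three impossibility statements. The proof in [1] solves the payoff recursion by successive differences, obtains a sum with one term for each punishment period, and estimates this sum in two different ways. A separate argument handles report errors, using the closed form of the stationary distribution and the assumption that an optimal norm exists. Our proof has the following features:

- *One inequality.* All three impossibility statements follow from Lemma 1 below, which reads the recursion at three reputations and never solves it.
- *Two facts about the population.* The impossibility statements use only that the reputation distribution is a probability vector and that report errors place a fixed mass at reputation zero.
- *No existence assumption.* We bound every sustainable norm uniformly, so the result holds whether or not the optimal value is attained.

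The ingredients are classical. We use individual rationality, and we bound incentives by the extreme continuation payoffs, as is standard in repeated games with imperfect monitoring [8][9]. The two norms that prove the achievability statements are those of [1]. Our contribution is the inequality of Lemma 1 and the reduction of the impossibility statements to it.

Section II recalls the model. Section III formulates the design problem and proves the inequality. Section IV states the proposition and its refinements. Section V extends the upper bounds to whitewash-proof norms, Section VI gives numerical examples, and Section VII concludes. The complete proof of the proposition consists of Lemma 1 and Appendix A.

¹ Our statements and comparisons refer to the arXiv text [1]. We have not compared them with the text of the later journal article [2].

## II. Model

### A. Repeated Matching Game

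The model is that of [1]. In each period, every member of a continuum of agents is matched uniformly at random, once as a client and once as a server. The server either fulfills the request ($F$) or declines it ($D$). Fulfilling gives the client $b$ and costs the server $c$, where $b>c>0$. Declining gives both agents zero.

The discount factor is $\beta\in[0,1)$. After each period, an agent is replaced by a newcomer with probability $\alpha\in[0,1]$ and receives nothing thereafter. Each action is misreported with probability $\varepsilon\in[0,1/2]$. We write

$$\delta=\beta(1-\alpha),\qquad \gamma=\delta(1-\varepsilon),\qquad \lambda=\delta(1-2\varepsilon),\tag{1}$$

so that $0\le\lambda\le\gamma\le\delta<1$.

### B. Incentive Schemes Based on a Social Norm

A *social norm* is a pair $\kappa=(L,\sigma)$. The integer $L\ge0$ fixes the set of reputations $\{0,\dots,L\}$. The *social strategy* $\sigma$ prescribes an action $\sigma(\theta,\tilde\theta)\in\{F,D\}$ to a server of reputation $\theta$ facing a client of reputation $\tilde\theta$.

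Reputations follow the *maximum punishment* scheme. A server whose reported action agrees with $\sigma$ moves from $\theta$ to $\theta^+=\min\{\theta+1,L\}$, and any other server moves to $0$. Newcomers start at $L$.

We call $\theta$ *active* if $\sigma(\theta,\tilde\theta)=F$ for some $\tilde\theta$, and *inactive* otherwise.

## III. Problem Formulation

### A. Stationary Distribution of Reputations

Payoffs are evaluated at the stationary distribution $\eta$ of a compliant population. If $L=0$, then $\eta(0)=1$. If $L\ge1$, then $\eta(0)=(1-\alpha)\varepsilon$, we have $\eta(\theta)=(1-\alpha)(1-\varepsilon)\eta(\theta-1)$ for $0<\theta<L$, and the remaining mass is at $L$. In either case,

$$\eta(0)\ge(1-\alpha)\varepsilon.\tag{2}$$

The probabilities that an agent of reputation $\theta$ receives and supplies a service are, respectively,

$$r(\theta)=\sum_{\tilde\theta:\ \sigma(\tilde\theta,\theta)=F}\eta(\tilde\theta),\qquad s(\theta)=\sum_{\tilde\theta:\ \sigma(\theta,\tilde\theta)=F}\eta(\tilde\theta).$$

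### B. Sustainable Social Norms

The long-term payoff $V$ of a compliant agent is the unique solution of

$$V(\theta)=b\,r(\theta)-c\,s(\theta)+\delta\left[(1-\varepsilon)V(\theta^+)+\varepsilon V(0)\right].\tag{3}$$

Let $G(\theta)=V(\theta^+)-V(0)$ be the value of a favorable report. Then (3) reads

$$V(\theta)=b\,r(\theta)-c\,s(\theta)+\delta V(0)+\gamma G(\theta).\tag{4}$$

A deviation lowers the probability of a favorable report from $1-\varepsilon$ to $\varepsilon$, and thus costs $\lambda G(\theta)$ in future payoff.

*Definition 1 (Sustainable social norms)* A social norm is *sustainable* if

$$\lambda G(\theta)\ge c\ \text{ for every active }\theta,\qquad \lambda G(\theta)\ge -c\ \text{ for every inactive }\theta.\tag{5}$$

These are exactly the constraints of the design problem (18) in [1], whose optimal value is the subject of the proposition.²

The following lemma contains the whole difficulty. It is stated in terms of

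$$x=\max\{1-r(0),\,1-s(0)\}\in[0,1],$$

the larger of the probabilities that an agent of reputation $0$ is declined and that it declines.

**Lemma 1.** Under a sustainable social norm, $V(\theta)\ge0$ for all $\theta$. If some reputation is active, then

$$(1-\gamma)\,c\le\lambda\, b\,x.\tag{6}$$

*Proof*: If $\theta$ is active, then (5) gives $G(\theta)>0$ and $\gamma G(\theta)\ge\lambda G(\theta)\ge c\,s(\theta)$. Hence, by (4),

$$V(\theta)\ge b\,r(\theta)+\delta V(0)\qquad\text{for every active }\theta.\tag{7}$$

*The worst reputation.* Let $V$ attain its minimum $m$ at $\theta$. Then $m\ge\delta m$, by (7) if $\theta$ is active, and by (3) with $s(\theta)=0$ if it is not. Thus $m\ge0$.

*Reputation zero.* We have $(1-\delta)V(0)\ge b(1-x)$. If $0$ is active, this follows from (7). If it is not, then $x=1$, and this follows from $m\ge0$.

*The best reputation.* Let $H=\max_\theta V(\theta)-V(0)$, so that $G\le H$ everywhere. At a maximizer of $V$, (4) gives $V(0)+H\le b+\delta V(0)+\gamma H$. Therefore

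$$(1-\gamma)H\le b-(1-\delta)V(0)\le b\,x.$$

If some reputation is active, then (5) gives $c\le\lambda H$, and (6) follows. ∎

In words, the advantage of any reputation over reputation $0$ is worth at most $bx$ per period, and it lasts only until the next unfavorable report. This advantage must pay for the cost of service.

² They are equivalent to the absence of a profitable deviation to another social strategy $\sigma'$, by the usual one-shot argument. The payoff $V'$ from $\sigma'$ is the fixed point of the monotone contraction $T'$ that plays $\sigma'$ for one period. If (5) holds, then $T'V\le V$, so $V'\le V$ and no deviation gains. If (5) fails, change $\sigma$ at one pair where a single deviation gains. Then $T'V\ge V$, so $V'\ge V$ and $\sigma'$ gains strictly at that pair. We do not use this equivalence.

### C. Social Norm Design Problem

Let $q$ be the fraction of requests that are declined. Counting them by client and by server gives

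$$q=\sum_\theta\eta(\theta)\,[1-r(\theta)]=\sum_\theta\eta(\theta)\,[1-s(\theta)].$$

Keeping only the terms with $\theta=0$ and using (2), we obtain

$$q\ge(1-\alpha)\,\varepsilon\,x.\tag{8}$$

Social welfare is the average period payoff,

$$U_\kappa=\sum_\theta\eta(\theta)\,[b\,r(\theta)-c\,s(\theta)]=(1-q)(b-c).\tag{9}$$

The optimal value of the design problem is

$$U^*=\sup\{U_\kappa:\ \kappa=(L,\sigma)\text{ is sustainable}\}.$$

## IV. Analysis of Optimal Social Norms

### A. Optimal Value of the Design Problem

We now state the result of Zhang, Park, and van der Schaar [1, Proposition 1], in the notation (1).

**Proposition 1.** (i) $0\le U^*\le b-c$.

(ii) $U^*=0$ if $1-\delta(2-3\varepsilon)>0$ and $\dfrac cb>\dfrac{\delta(1-2\varepsilon)}{1-\delta(2-3\varepsilon)}$.

(iii) $U^*\ge[1-(1-\alpha)\varepsilon](b-c)$ if $\dfrac cb\le\delta(1-2\varepsilon)$.

(iv) $U^*<b-c$ if $\varepsilon>0$.

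(v) $U^*=b-c$ if $\varepsilon=0$ and $\dfrac cb\le\delta$.

(vi) $U^*=b-c$ only if $\varepsilon=0$ and $\dfrac cb\le\dfrac{\delta}{1-\delta}$.

*Proof*: See Appendix A. ∎

The positivity of the denominator in (ii) is not written in [1]. It is implicit in the proof there, which divides by this quantity, and Section VI shows that (ii) is false without it. The limiting statements in [1, Corollary 1] follow at once.

**Corollary 1.** Fix $b>c>0$. (i) $U^*\to b-c$ when $\beta\to1$, $\alpha\to0$, and $\varepsilon\to0$ together. (ii) $U^*\to0$ when $\beta\to0$, $\alpha\to1$, or $\varepsilon\to1/2$.

*Proof*: In (i), $\lambda\to1$, so Proposition 1(iii) eventually applies. In (ii), $\lambda\to0$ while $1-\delta(2-3\varepsilon)$ has lower limit at least $1/2$, so Proposition 1(ii) eventually applies. ∎

### B. Sharper Bounds

The proof gives more than Proposition 1 asks for.

**Proposition 2.** (i) $U^*=0$ if $\dfrac cb>\dfrac{\delta(1-2\varepsilon)}{1-\delta(1-\varepsilon)}$.

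(ii) $U^*\le\left(1-\dfrac{\varepsilon^2c}{b}\right)(b-c)$.

(iii) If $\varepsilon=0$, then $U^*=b-c$ for $c/b\le\delta$, and $U^*=0$ for $c/b>\delta$.

*Proof*: See Appendix B. ∎

The denominator in (i) is always positive. Part (ii) shows that, when $\varepsilon>0$, neither more patience nor more reputations can bring welfare arbitrarily close to $b-c$. Part (iii) closes the gap between Proposition 1(v) and (vi). A necessary and sufficient condition of the same form, cost at most discounted benefit, appears for rating protocols on networks in [10].

## V. Extensions

Section V-B of [1] keeps maximum punishment, lets the designer choose the initial reputation $K$, and adds constraints that deter agents from whitewashing their reputations. Our upper bounds carry over.

**Proposition 3.** Proposition 2(i) and (ii) remain true if the designer also chooses $K\in\{0,\dots,L\}$ and must satisfy $V(K)-V(\theta)\le c_w$ for all $\theta$, where $c_w\ge0$ is the cost of whitewashing.

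*Proof*: The choice of $K$ changes only $\eta$. The new distribution still satisfies (2), because a fraction $\varepsilon$ of the surviving agents is sent to $0$ in every period. The two bounds use no other property of the probability vector $\eta$. The added constraints only remove norms, and the norm that always declines remains feasible. ∎

We make no claim about the shorter punishments in Section V-A of [1], for which (4) changes.

## VI. Illustrative Examples

**The Sign Condition**: Take the default parameters of [1], namely $b=10$, $c=1$, $\beta=0.8$, $\alpha=0.1$, and $\varepsilon=0.2$. Then $1-\delta(2-3\varepsilon)=-0.008$, and the fraction in Proposition 1(ii) equals $-54$. Without the sign condition, (ii) would give $U^*=0$, whereas (iii) gives $U^*\ge7.38$.

**The Necessary Condition**: Take $\beta=0.5$, $\alpha=0$, and $\varepsilon=0.1$. The threshold in Proposition 1(ii) is $8/3$, which excludes nothing because $c<b$. Proposition 2(i) excludes cooperation for all $c/b>8/11$.

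**The Effect of Report Errors**: Proposition 2(iii) might suggest that $c/b\le\lambda$ is always necessary for cooperation. It is not. Take $b=10$, $c=8$, $\beta=0.99$, $\alpha=0$, and $\varepsilon=0.1$, so that $\lambda=0.792<c/b$. Let $L=2$, and prescribe $F$ exactly when $\theta\ge1$ and $\tilde\theta=2$.

Then $\eta=(0.1,\,0.09,\,0.81)$, and the period payoffs are $0$, $-6.48$, and $2.52$. By (3), $V(2)-V(1)=9$ and $V(1)-V(0)=-6.48+9\gamma=1.539$. Hence $G(0)>0$ and $\lambda G(1)=\lambda G(2)=0.792\times10.539>8$. The norm is sustainable and yields $U_\kappa=1.458$.

## VII. Conclusions

In this paper, we reproved the welfare bounds of [1] for maximum punishment social norms. The impossibility statements reduce to the inequality $(1-\gamma)c\le\lambda bx$. Since $x\le1$, it limits the cost at which cooperation can be sustained. Since it also bounds $x$ from below, it forces a loss of welfare whenever reports can be wrong. We also determined the exact threshold for cooperation when $\varepsilon=0$. We have not determined it for $0<\varepsilon<1/2$.

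## Appendix A

### Proof of Proposition 1

(i) The norm that always declines has $V=0$, is sustainable, and yields zero welfare. The upper bound follows from (9).

(ii) If $U^*>0$, then some sustainable norm has an active reputation. By (6) and $x\le1$,

$$U^*>0\quad\Longrightarrow\quad\frac cb\le\frac{\lambda}{1-\gamma}.\tag{10}$$

This proves (ii), because the positive denominator there is $1-\gamma-\lambda\le1-\gamma$.

(iii) Let $L=1$, and prescribe $F$ exactly when the client has reputation $1$. The two reputations have the same $s(\theta)$ and the same $\theta^+=1$, while $r(1)=1$ and $r(0)=0$. Thus (3) gives $G(0)=G(1)=V(1)-V(0)=b$, and the norm is sustainable when $c\le\lambda b$. It has $q=\eta(0)=(1-\alpha)\varepsilon$, so (9) gives the claim.

(iv) Consider a sustainable norm with an active reputation. Since $1-\gamma\ge\varepsilon$ and $\lambda\le1-\alpha$, (6) gives $\varepsilon c\le(1-\alpha)bx$. Hence $q\ge\varepsilon^2c/b$ by (8). A norm with no active reputation has $q=1$ and satisfies the same bound. By (9),

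$$U^*\le\left(1-\frac{\varepsilon^2c}{b}\right)(b-c),\tag{11}$$

which is less than $b-c$ when $\varepsilon>0$.

(v) Set $\varepsilon=0$ in (iii) and use (i).

(vi) By (iv), $\varepsilon=0$. Then $\lambda=\gamma=\delta$, and (10) is the claim. ∎

## Appendix B

### Proof of Proposition 2

Parts (i) and (ii) follow from (10) and (11).

For (iii), the case $c/b\le\delta$ is Proposition 1(v). Suppose that $\varepsilon=0$ and that some sustainable norm has positive welfare. Since $\eta(L)=1$, we must have $\sigma(L,L)=F$, and (3) gives $V(L)=(b-c)/(1-\delta)$. By (5) and $V(0)\ge0$,

$$c\le\delta\,[V(L)-V(0)]\le\frac{\delta(b-c)}{1-\delta},$$

which rearranges to $c\le\delta b$. ∎

## References

[1] Y. Zhang, J. Park, and M. van der Schaar, "Social norms for online communities," arXiv:1101.0272, 2011.

[2] Y. Zhang, J. Park, and M. van der Schaar, "Rating protocols in online communities," *ACM Transactions on Economics and Computation*, vol. 2, no. 1, 2014.

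[3] M. Kandori, "Social norms and community enforcement," *Review of Economic Studies*, vol. 59, no. 1, pp. 63–80, 1992.

[4] M. Okuno-Fujiwara and A. Postlewaite, "Social norms and random matching games," *Games and Economic Behavior*, vol. 9, no. 1, pp. 79–109, 1995.

[5] N. E. Glynatsi, C. Hilbe, and Y. Murase, "Exact conditions for evolutionary stability in indirect reciprocity under noise," arXiv:2509.08006, 2025.

[6] C. Dellarocas, "Reputation mechanism design in online trading environments with pure moral hazard," *Information Systems Research*, vol. 16, no. 2, pp. 209–230, 2005.

[7] Y. Xiao and M. van der Schaar, "Socially-optimal design of service exchange platforms with imperfect monitoring," arXiv:1310.2323, 2013.

[8] D. Abreu, D. Pearce, and E. Stacchetti, "Toward a theory of discounted repeated games with imperfect monitoring," *Econometrica*, vol. 58, no. 5, pp. 1041–1063, 1990.

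[9] D. Abreu, P. Milgrom, and D. Pearce, "Information and timing in repeated partnerships," *Econometrica*, vol. 59, no. 6, pp. 1713–1733, 1991.

[10] J. Xu, Y. Song, and M. van der Schaar, "Information sharing in networks of strategic agents," arXiv:1309.1815, 2013.
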